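# The missing factor in the Azuma–Hoeffding inequalities

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – We determine, up to a universal constant, the best possible tail bound for a martingale whose differences are conditionally subgaussian, or lie in predictable intervals of prescribed lengths. The result holds for every number of steps, every sequence of parameters and every attainable positive threshold. The factor missing from the exponential bound is an explicit product, which depends on the order of the parameters. For large deviations with small last steps, it gives the exact asymptotic value, with constant $\sqrt{2/\pi}$. Under an exponential moment condition, and beyond one standard deviation, a product of the same form gives the right order when the conditional Laplace transforms are bounded by those of general reference laws.

RÉSUMÉ. – Nous déterminons, à une constante universelle près, la meilleure borne de déviation pour une martingale dont les accroissements sont conditionnellement sous-gaussiens, ou appartiennent à des intervalles prévisibles de longueurs données. Le facteur qui manque à la borne exponentielle est un produit explicite, qui dépend de l'ordre des paramètres.

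## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be martingale differences for a filtration $(\mathcal F_i)$, and let $S_k=\sum_{i\le k}X_i$. The usual tail inequalities assume that the conditional law of $X_i$ given $\mathcal F_{i-1}$ belongs a.s. to a prescribed class $\mathcal P_i$ of centered laws. Call such a sequence *admissible*. The best bound that the assumption permits is

$$T(t)=\sup P(S_n\ge t),$$

the supremum being over all admissible sequences and their filtrations. All our classes contain $\delta_0$, so by stopping, $T(t)$ also bounds $P(\max_k S_k\ge t)$.

For a law $\nu$, write $\psi_\nu(u)=\log\int e^{ux}d\nu(x)$, and let $\Lambda_i=\sup_{\nu\in\mathcal P_i}\psi_\nu$. The method of Hoeffding [H] and Azuma [A] gives

$$T(t)\le e^{-I(t)},\qquad I(t)=\sup_{u\ge0}\Big(ut-\sum_{i\le n}\Lambda_i(u)\Big).\tag{1.1}$$

Talagrand [T] showed that for bounded independent variables, Hoeffding's bounds can be multiplied, in a wide range, by a factor of order $\sigma/t$, where $\sigma$ is the standard deviation. Bentkus [B] recovered this factor for martingales under Hoeffding's hypotheses, by comparison with binomial tails; see also [Ku]. For general classes, the exponential scale is studied in [La]. Exact bounds in terms of compensators are given in [S].

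These results do not give the order of $T(t)$ under two of the most common hypotheses. The first is that the differences are conditionally subgaussian, where we know of nothing better than (1.1). The second is that $X_i$ lies in a predictable interval of length $c_i$, as in the method of bounded differences [M]. There Pinelis [P] proved $T(t)\le5.7\,\overline\Phi\big(2t/(\sum c_i^2)^{1/2}\big)$, where $\overline\Phi$ is the standard normal tail, and Rio [R] computed $\Lambda_i$. The first bound loses the optimal exponent, and the second has no factor in front.

We find the order of $T(t)$ in both cases, for all values of the parameters. The answer always has the same form. Let $s>0$ solve $\sum\Lambda_i'(s)=t$, and set

$$b_i=s^2\Lambda_i''(s),\qquad B_k=\sum_{i>k}b_i,\qquad 
\Theta=\prod_{i\le n}\Big(\frac{1+B_i}{1+B_{i-1}}\Big)^{\alpha_i}.\tag{1.2}$$

The exponents $\alpha_i\in(0,1/2]$ are given in each theorem. When they all equal $1/2$, the product telescopes to $(1+B_0)^{-1/2}$, which is Talagrand's factor.

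The letter $K$ stands for positive constants, universal unless we say otherwise, and $a\asymp b$ means $a/K\le b\le Ka$. For $\lambda>0$, define $y>0$ and $\alpha(\lambda)$ by

$$2y\tanh(y/2)=\lambda^2,\qquad \alpha(\lambda)=\frac{y}{2\sinh y}.\tag{1.3}$$

The function $\alpha$ decreases from $\alpha(0)=1/2$ to $0$, and $\alpha(\lambda)=1/2-\lambda^2/12+O(\lambda^4)$ near $0$.

**THEOREM 1.1.** – *Let $\sigma_1,\dots,\sigma_n>0$ and $V=\sum\sigma_i^2$. Let the admissible sequences be those for which*

$$E(e^{uX_i}\mid\mathcal F_{i-1})\le e^{\sigma_i^2u^2/2}\qquad(u\in\mathbb R).\tag{1.4}$$

*Then, for every $t>0$,*

$$T(t)\asymp\Theta\,e^{-t^2/2V},$$

*where $s=t/V$, $b_i=s^2\sigma_i^2$ and $\alpha_i=\alpha(s\sigma_i)$.*

*Comments.* – 1) When all $\sigma_i=1$, this says that $T(t)\asymp(1+t^2/n)^{-\alpha(t/n)}e^{-t^2/2n}$, uniformly in $n$ and $t$.

2) Since $1/2-\alpha_i\asymp\min(b_i,1)$, the ratio $T(t)/\overline\Phi(t/\sqrt V)$ is bounded over a family of instances if and only if
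$$\sum_i\min(b_i,1)\log\frac{1+B_{i-1}}{1+B_i}$$
is bounded over that family.

3) The order of the steps can decide the whole factor. Suppose that one step carries half of $V$ and the others are very small. If the large step comes first, then $\Theta\asymp(1+t^2/V)^{-1/2}$. If it comes last, then $\Theta\asymp1$.

For the second hypothesis, define for $\lambda>0$

$$\varphi(\lambda)=\frac{\lambda}{e^\lambda-1}-1-\log\frac{\lambda}{e^\lambda-1},\qquad q(\lambda)=\frac12+\frac{\sinh\lambda-\lambda}{2(\cosh\lambda-1)}.$$

**THEOREM 1.2.** – *Let $c_1,\dots,c_n>0$. Let the admissible sequences be the martingale differences such that $a_i\le X_i\le a_i+c_i$ for some $\mathcal F_{i-1}$-measurable $a_i$. Then $\Lambda_i(u)=\varphi(uc_i)$ for $u>0$, and for every $0<t<\sum c_i$,*

$$T(t)\asymp\Theta\,e^{-I(t)},\qquad\text{where }\ \alpha_i=\frac{q(sc_i)(1-q(sc_i))}{2\varphi''(sc_i)}<\frac12 .$$

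When the last steps are small, the constant can be identified.

**THEOREM 1.3.** – *Consider a sequence of instances of Theorem 1.1 or of Theorem 1.2. Assume that $B_0\to\infty$ and that $\max\{b_i: B_i\le M\}\to0$ for every $M>0$. Then*

$$T(t)\sim\sqrt{2/\pi}\;\Theta\,e^{-I(t)}.$$

*Comment.* – In Theorem 1.1 with all $\sigma_i=1$, this covers $\sqrt n\ll t\ll n$. In that range, the Brownian value $2\overline\Phi(t/\sqrt n)$ is asymptotically correct when $t=o(n/\sqrt{\log n})$. At $t=cn/\sqrt{\log n}$ it is too small by a factor tending to $e^{c^2/12}$.

The Gaussian law in (1.4) can be replaced by other reference laws. Write $d(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$.

**THEOREM 1.4.** – *Let $Y_1,\dots,Y_n$ be centered r.v. with finite positive variances, and $\sigma^2=\sum EY_i^2$. Let the admissible sequences be the martingale differences such that $E(e^{uX_i}\mid\mathcal F_{i-1})\le Ee^{uY_i}$ for all real $u$. Let $s>0$ satisfy*

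$$EY_i^2e^{4s|Y_i|}\le A\,EY_i^2\qquad(i\le n),\tag{1.5}$$

*and assume that $t=\sum\Lambda_i'(s)\ge\sigma$. There are unique $0<p_i<q_i<1$ with*
$$d(p_i,q_i)=\Lambda_i(s),\qquad d(q_i,p_i)=s\Lambda_i'(s)-\Lambda_i(s).$$
*With constants depending only on $A$,*

$$T(t)\asymp\Theta\,e^{-I(t)},\qquad\text{where }\ \alpha_i=\frac{q_i(1-q_i)}{2b_i}\log^2\frac{q_i(1-p_i)}{p_i(1-q_i)}.$$

*We have $\alpha_i\le1/2$, with equality exactly when $Y_i$ takes two values. In contrast, every admissible sequence of independent variables satisfies*

$$P(S_n\ge t)\le K(A)(1+B_0)^{-1/2}e^{-I(t)}.\tag{1.6}$$

*Comments.* – 1) If $|Y_i|\le c$ and $\sigma\le t\le\sigma^2/6c$, then $sc\le1/3$ by Lemma 3.2 of [T], and the constants are universal.

2) The extremal laws in Hoeffding's inequalities have two atoms. These are the only reference laws that keep the exponent $1/2$ for martingales.

3) The hypothesis $|X_i|\le c_i$ is the case $Y_i=\pm c_i$. We treat it only in the range (1.5).

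Finally, the upper bound of Theorem 1.1 allows random parameters.

**THEOREM 1.5.** – *Assume (1.4) with $\mathcal F_{i-1}$-measurable $\sigma_i\ge0$, and let $V,t>0$ be constants. If $\sum\sigma_i^2=V$, and $\Theta$ is the now random product of Theorem 1.1, then*

$$E\big(\Theta^{-1}1_{\{S_n\ge t\}}\big)\le Ke^{-t^2/2V}.$$

*If $\sum\sigma_i^2\le V$ and $\sigma_i\le c$ for a constant $c>0$, then*

$$P\big(\max_kS_k\ge t\big)\le K\,(1+t^2/V)^{-\alpha(ct/V)}e^{-t^2/2V}.\tag{1.7}$$

Our starting point is the Esscher transform, as in [T], but its parameter is chosen anew at each step. State-dependent transforms are familiar in importance sampling [D-W], and logarithmic losses from repeated optimization occur in on-line knapsack problems [Lu]. That control can change the power of $n$ in a local probability was found for $P(|S_n|\le1)$ in [G-P-Z] and [A-Z]. We identify the extremal laws by the classical method of Chebyshev systems [K-St]. In the subgaussian case they are the two-point laws of Kearns and Saul [K-S], and their transformed variance also appears as an extremal value in [T-G-G-L].

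Section 2 proves matching upper and lower bounds for any classes that satisfy three conditions. Section 3 verifies the conditions, and Section 4 deals with the last steps of the martingale and concludes.

## 2. THE APPROACH

Multiplying the $X_i$ by $s$, we assume from now on that $s=1$. Put

$$J=[1/2,2],\qquad m_i=\min(b_i,1),\qquad w_i=2\alpha_ib_i,\qquad L_k=\sum_{i>k}\Lambda_i.$$

Thus $t=L_0'(1)$, $I=I(t)=t-L_0(1)$ and $B_k=L_k''(1)$. Let $g_i=\alpha_i\log\frac{1+B_{i-1}}{1+B_i}$ and $G_k=\sum_{i\le k}g_i$. Then $\Theta=e^{-G_n}$ and

$$\frac{w_i}{2(1+B_{i-1})}\le g_i\le\frac{w_i}{2(1+B_i)}.\tag{2.1}$$

The Esscher transform of $\nu$ is $d\nu^u=e^{ux-\psi_\nu(u)}d\nu$. It has mean $\psi_\nu'(u)$ and variance $\psi_\nu''(u)$. The *deficit* of $\nu\in\mathcal P_i$ at $u$ is $\delta=\Lambda_i(u)-\psi_\nu(u)\ge0$.

The conditions below say, in a stable form, that $w_i$ is the least variance of $\nu^1$ among the laws of deficit zero. They involve a constant $C\ge1$, and are required for all $i$ and all $u\in J$.

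**(C1)** $\Lambda_i$ is of class $C^3$ on $J$, with $b_i/C\le\Lambda_i''(u)\le Cb_i$ and $|\Lambda_i'''(u)|\le Cb_i$. Moreover $w_i\le Cm_i$.

**(C2)** There is a finitely supported $\mu_{i,u}\in\mathcal P_i$ of deficit zero at $u$. Its transform at $u$ has mean $\Lambda_i'(u)$, variance at most $w_i+Cm_i|u-1|$, and fourth central moment at most $Cm_i$.

**(C3)** If $\nu\in\mathcal P_i$ has deficit $\delta$ at $u$, then for all $a\in\mathbb R$ and $R\ge1$,

$$\int\min\big((x-a)^2,R\big)\,d\nu^u(x)\ge w_i-Cm_i\big(|u-1|+R^{-1/2}\big)-CR\delta.$$

In this section the constants depend only on $C$, and $K_0$ is a sufficiently large such constant.

For the upper bound we perturb $L_k$. When $B_k>0$, set

$$F_k(u)=L_k(u)+B_k^{1/2}(u-1)^2-B_k^{-1/10},\qquad W_k(r)=\inf_{u\in J}e^{F_k(u)-ur}.$$

**LEMMA 2.1.** – *If $k\ge1$, $B_k\ge K_0$ and $\nu\in\mathcal P_k$, then for all $r$,*

$$\int W_k(r-x)\,d\nu(x)\le e^{-g_k}W_{k-1}(r).$$

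*Proof.* – Write $B,m,w$ for $B_k,m_k,w_k$, and fix $u\in J$. We must bound the integral by $\exp(F_{k-1}(u)-ur-g_k)$. Since $B_{k-1}\ge B+m$,

$$F_{k-1}(u)-F_k(u)-\Lambda_k(u)\ge\frac m3B^{-1/2}(u-1)^2+\frac m{30}B^{-11/10}.\tag{2.2}$$

Suppose first that $|u-1|\ge B^{-1/8}$. Then the right side of (2.2) is at least $Cm/2B\ge g_k$. It suffices to integrate the inequality $W_k(r-x)\le e^{F_k(u)-u(r-x)}$.

Suppose now that $|u-1|<B^{-1/8}$. Within distance $2B^{-1/8}$ of $1$, (C1) gives $F_k''\le M:=B+4CB^{7/8}$. Put $a=r-F_k'(u)$. Using $u+h$ in the definition of $W_k$, we get for $|h|\le B^{-1/8}$

$$W_k(r-x)\le e^{F_k(u)-u(r-x)}\exp\big(h(x-a)+Mh^2/2\big).$$

Let $R=B^{1/2}$, let $z$ be the point of $[-\sqrt R,\sqrt R]$ nearest to $x-a$, and choose $h=-z/M$. The last factor is then at most $e^{-H(x)}$, where

$$H(x)=\frac{\min((x-a)^2,R)}{2M}\le B^{-1/2}.$$

Since $e^{-H}\le1-(1-B^{-1/2})H$, and with $\delta$ the deficit of $\nu$ at $u$,

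$$\int W_k(r-x)\,d\nu\le\exp\Big(F_k(u)-ur+\Lambda_k(u)-\delta-(1-B^{-1/2})\int H\,d\nu^u\Big).$$

By (C3), $2M\int H\,d\nu^u\ge w-2CmB^{-1/8}-CB^{1/2}\delta$. Hence, for $B\ge C^2$,

$$\delta+(1-B^{-1/2})\int H\,d\nu^u\ge\frac w{2B}-KmB^{-9/8}\ge g_k-KmB^{-9/8}.$$

For $B\ge K_0$, the last term of (2.2) absorbs the error. □

**PROPOSITION 2.2.** – *Let $B_N\ge K_0$ and $\theta>0$. Suppose that an admissible sequence satisfies, for each $u\in J$,*

$$P(S_n\ge t\mid\mathcal F_N)\le\theta\exp\big(L_N(u)-u(t-S_N)+B_N^{1/2}(u-1)^2\big).\tag{2.3}$$

*Then $P(S_n\ge t)\le\theta\exp(-I-G_N+B_N^{-1/10})$.*

*Proof.* – By Lemma 2.1, $e^{G_k}W_k(t-S_k)$ is a supermartingale for $k\le N$. It starts at $W_0(t)\le e^{-I}$. By (2.3), the conditional probability is at most $\theta\exp(B_N^{-1/10})W_N(t-S_N)$. □

Let $U_k$ denote the function $T$ for the classes $\mathcal P_{k+1},\dots,\mathcal P_n$.

**PROPOSITION 2.3.** – *Let $B_N\ge K_0$, $\eta=B_N^{-1/4}$ and $\theta>0$. Suppose that*

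$$U_N(L_N'(u))\ge\theta\exp\big(L_N(u)-uL_N'(u)\big)\qquad\text{for }|u-1|\le\eta.\tag{2.4}$$

*Then $T(t)\ge(1-K\eta)\,\theta\,e^{-I-G_N}$.*

We take $K_0$ so large that $\eta\le1/4$ and that here $K\eta\le1/2$.

*Proof.* – We shall use that, for $\kappa\in\{3/2,2\}$ and $k\le N$,

$$\sum_{j\le k}m_jB_j^{-\kappa}\le K\sum_{j\le k}\big(B_j^{1-\kappa}-B_{j-1}^{1-\kappa}\big)\le KB_k^{1-\kappa}.\tag{2.5}$$

*Construction.* We build the sequence together with parameters $u_k$, starting from $u_0=1$. While the construction is *alive*, we shall have $|u_k-1|\le\eta$ and $L_k'(u_k)=t-S_k$.

Suppose that it is alive at time $k-1<N$. Draw $X_k$ from $\mu_{k,u_{k-1}}$ and put $\xi_k=X_k-\Lambda_k'(u_{k-1})$. If $|\xi_k|\le B_k/4C$, then (C1) provides $u_k\in J$ with

$$L_k'(u_k)=L_k'(u_{k-1})-\xi_k=t-S_k,\qquad|u_k-u_{k-1}|\le C|\xi_k|/B_k.\tag{2.6}$$

The construction stays alive if, in addition, $|u_k-1|\le\eta$. In all other cases it dies, and the later $X_j$ and $\xi_j$ are $0$. Let $\chi_k$ be the indicator of being alive at time $k$.

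Let $P$ be the law of this process up to time $N$. Let $Q$ be the law obtained by replacing each $\mu_{k,u}$ by its transform at $u$. Until the last display, expectations refer to $Q$. By (C2), the $\xi_k$ are martingale differences, and their conditional absolute moments of orders 2, 3 and 4 are at most $Km_k$.

*The parameter stays near 1.* Put
$$Z_k=\sum_{j\le k}\frac{\xi_j}{L_j''(u_{j-1})},\qquad Z_k'=\sum_{j\le k}\frac{\xi_j^2}{B_j^2},$$
the terms after death being zero. By (2.5), $EZ_k^2$ and $EZ_k'$ are at most $K/B_k$. Taylor's formula in (2.6) gives $|u_k-1|\le|Z_k|+KZ_k'$ whenever $u_k$ is defined.

Death by time $N$ forces either $Z_N'>(4C)^{-2}$ or $\max_{k\le N}|Z_k|+KZ_N'>\eta$. With Doob's inequality, we obtain

$$E\chi_k|u_k-1|\le KB_k^{-1/2},\qquad Q(\chi_N=0)\le K\eta.\tag{2.7}$$

*The likelihood ratio.* On $\{\chi_N=1\}$, put $I_k=u_k(t-S_k)-L_k(u_k)$, so that $I_0=I$. Then
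$$u_{k-1}X_k-\Lambda_k(u_{k-1})=I_{k-1}-I_k+D_k,$$
where
$$D_k=L_k(u_{k-1})-L_k(u_k)-(u_{k-1}-u_k)L_k'(u_k).$$
Therefore $\log(dQ/dP)=I-I_N+\sum_{k\le N}D_k$.

By (2.6), $D_k\le\xi_k^2/(2\min L_k'')$, the minimum being taken between $u_{k-1}$ and $u_k$. So (C1) gives

$$D_k\le\frac{\xi_k^2}{2B_k}\Big(1+K|u_{k-1}-1|+K\frac{|\xi_k|}{B_k}\Big).$$

By (2.1), (2.5) and $w_k\le C$, we also have $\sum_{k\le N}w_k/2B_k\le G_N+K/B_N$. The variance bound in (C2) now shows that $\sum_{k\le N}D_k\le G_N+\mathcal E$ on $\{\chi_N=1\}$, where

$$\begin{aligned}\mathcal E={}&\Big|\sum_{k\le N}\frac{\xi_k^2-E(\xi_k^2\mid\mathcal F_{k-1})}{2B_k}\Big|+\frac K{B_N}\\&+K\sum_{k\le N}\Big(\chi_{k-1}|u_{k-1}-1|\frac{m_k+\xi_k^2}{B_k}+\frac{|\xi_k|^3}{B_k^2}\Big).\end{aligned}$$

The first sum has orthogonal terms. By (2.5) and (2.7), $E\mathcal E\le KB_N^{-1/2}$, so that $Q(\mathcal E>\eta)\le K\eta$.

*Conclusion.* Finitely many histories are alive at time $N$. Continue each of them by a sequence that nearly attains $U_N(t-S_N)$. By (2.4),

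$$T(t)\ge\theta\,E_P\big(\chi_Ne^{-I_N}\big)=\theta e^{-I}E_Q\big(\chi_Ne^{-\sum D_k}\big)\ge(1-K\eta)\,\theta\,e^{-I-G_N}.\qquad\square$$

## 3. ESTIMATES

We fix one class and drop the index $i$. In each of our cases, the bounds of (C1) on $\Lambda$ will hold on all of $[1/4,3]$. This has the following consequence. If $\nu$ has deficit $\delta\le m$ at $u\in J$, then

$$\varepsilon:=\psi_\nu'(u)-\Lambda'(u)\quad\text{satisfies}\quad|\varepsilon|\le K\sqrt{b\delta}.\tag{3.1}$$

Indeed, $\Lambda-\psi_\nu$ is nonnegative and its second derivative is at most $Kb$. For $\delta>0$, evaluate it at $u\pm\frac14\sqrt{\delta/b}$. For $\delta=0$, the point $u$ is a minimum.

**LEMMA 3.1.** – *Assume these bounds on $\Lambda$. Suppose that for each $u\in J$ there is a two-point law $\mu_u\in\mathcal P$ of deficit zero at $u$, whose transform at $u$ has variance $v(u)$, with $v(1)=w$. Suppose that for some $\Gamma\ge1$:*

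*a) the distance between the atoms of $\mu_u$ is at most $\Gamma$, and*
$$\Gamma^2v(u)\le Km,\qquad |v(u)-w|\le Km|u-1|;$$

*b) if $\nu\in\mathcal P$ has deficit $\delta\le m$ at $u$, then $\nu^u$ has variance at least $v(u)-\Gamma\sqrt{m\delta}$ and fourth central moment at most $\Gamma^2m$.*

*Then (C1)–(C3) hold with a constant that does not depend on $\Gamma$.*

*Proof.* – (C1) and (C2) follow from a) and (3.1). When $\delta>m$, (C3) is trivial, so assume $\delta\le m$.

Every centered r.v. $Z$ satisfies

$$E\min((Z-a)^2,R)\ge EZ^2-20EZ^4/R.$$

If $|a|\le\sqrt R/2$, this holds because $(Z-a)^2\le16Z^4/R$ whenever $(Z-a)^2>R$. If $|a|>\sqrt R/2$, the left side is at least
$$\frac R{16}P(|Z|\le\sqrt R/4)\ge\frac R{16}-\frac{16EZ^4}R,$$
while $EZ^2\le R/16+4EZ^4/R$.

By b), the integral in (C3) is therefore at least $v(u)-R\delta-21\Gamma^2m/R$. It is also nonnegative. So the last term can be replaced by

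$$\min\big(v(u),21\Gamma^2m/R\big)\le\big(21\Gamma^2v(u)m/R\big)^{1/2}\le KmR^{-1/2}.\qquad\square$$

We next identify the extremal laws under a hypothesis on Laplace transforms. Fix $u>0$. Let $\mathcal H$ be the span of $1,x,e^{ux},xe^{ux}$, which is the kernel of $\mathcal D=\partial^2(\partial-u)^2$. The following fact is classical [K-St].

**LEMMA 3.2.** – *Given $x_1<x_2$ and a smooth $f$, there is a unique $h\in\mathcal H$ such that $f-h$ and its derivative vanish at $x_1$ and $x_2$. If $\mathcal Df>0$ everywhere, then $f>h$ outside $\{x_1,x_2\}$.*

*Proof.* – Count zeros with multiplicity. By Rolle's theorem, each factor of $\mathcal D$ removes at most one zero. So a nonzero element of $\mathcal H$ has at most three zeros, which gives existence and uniqueness.

If $\mathcal Df>0$, then $f-h$ has only the four prescribed zeros. Fix $x\ne x_1,x_2$. The linear form $f\mapsto(f-h)(x)$ does not vanish on the convex set $\{\mathcal Df>0\}$, so it has a constant sign there. For $f(x)=e^{2ux}$, the function $f-h$ does not change sign and is positive near $+\infty$. □

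Let $Y$ be centered and nonzero, with $\Lambda(r)=\log Ee^{rY}$ finite in a neighborhood of $[0,u]$. Let $\mathcal P$ consist of the centered laws with $\psi_\nu\le\Lambda$ on $\mathbb R$.

**LEMMA 3.3.** – *There are unique $0<p<q<1$ with $d(p,q)=\Lambda(u)$ and $d(q,p)=u\Lambda'(u)-\Lambda(u)$. Put $\ell=\log\frac{q(1-p)}{p(1-q)}$. Let $\mu_u$ be the law of $(\ell/u)(\omega-p)$, where $\omega$ is a Bernoulli variable of mean $p$. Then $\mu_u\in\mathcal P$, its deficit at $u$ is zero, and*

$$v(u)=(\ell/u)^2q(1-q)\le\Lambda''(u),$$

*with equality exactly when $Y$ takes two values.*

*Let $\gamma_0+\gamma_1x+(\gamma_2+\gamma_3x)e^{ux}$ be the interpolant of $x^2e^{ux}$ at the atoms of $\mu_u$ given by Lemma 3.2. If $\nu\in\mathcal P$ has deficit $\delta$ at $u$, and $\varepsilon=\psi_\nu'(u)-\Lambda'(u)$, then*

$$\psi_\nu''(u)\ge v(u)+\gamma_0e^{-\Lambda(u)}(e^\delta-1)+(\gamma_3-2\Lambda'(u))\varepsilon-\varepsilon^2.\tag{3.2}$$

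*Proof.* – The equation $d(p,q)=\Lambda(u)$ determines $q\in(p,1)$ as a continuous function of $p$, and $q\ge1-e^{-\Lambda(u)}$. Thus $d(q,p)\to\infty$ as $p\to0$. Also $d(q,p)\le\log(1/p)\to0$ as $p\to1$. This proves existence.

The two equations say exactly that $\mu_u$ and the law of $Y$ give the same integral to every element of $\mathcal H$. Apply Lemma 3.2 at the atoms of $\mu_u$ to $f(x)=e^{rx}$, with $r\ne0,u$. It gives

$$\int f\,d\mu_u=\int h\,d\mu_u=Eh(Y)\le Ef(Y),$$

so $\mu_u\in\mathcal P$. The same argument, applied in both directions, shows that two solutions have the same Laplace transform. This proves uniqueness.

For $f(x)=x^2e^{ux}$ we have $\mathcal Df=2u^2e^{ux}>0$. Integrating $f\ge h$ against the centered law $\nu$ gives

$$\psi_\nu''(u)+\psi_\nu'(u)^2\ge\gamma_0e^{-\psi_\nu(u)}+\gamma_2+\gamma_3\psi_\nu'(u).$$

Equality holds exactly when $\nu$ is carried by the atoms of $\mu_u$. Subtracting the equality for $\mu_u$ gives (3.2). Taking for $\nu$ the law of $Y$ gives the statement about $v(u)$. □

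**LEMMA 3.4.** – *If $\rho^2=EY^2<\infty$ and $EY^2e^{4|Y|}\le A\rho^2$, then (C1)–(C3) hold with $C=C(A)$. Moreover $v(u)\asymp m\asymp b\asymp\rho^2$ for $u\in J$, with constants depending on $A$.*

*Proof.* – In this proof the constants depend on $A$.

*Bounds on $\Lambda$.* We have $\rho^4\le EY^4\le A\rho^2$, so $\rho\le K$. For $|r|\le3$, the quantities $e^{\Lambda(r)}-1$, $|\Lambda'(r)|$, $\Lambda''(r)$ and $|\Lambda'''(r)|$ are at most $K\rho^2$. With an independent copy $Y'$ of $Y$,

$$2e^{2\Lambda(r)}\Lambda''(r)=E(Y-Y')^2e^{r(Y+Y')}.$$

By Cauchy–Schwarz, the product of these quantities at $r$ and $-r$ is at least $4\rho^4$. Hence $\Lambda''\asymp\rho^2$ on $[-3,3]$, and $m\asymp b\asymp\rho^2$.

*Moments.* For $u\in J$ and all real $x$, we have $(x^2+x^4)e^{ux}\le K(e^{3x}-1-3x)$. Since $\psi_\nu\ge0$, every $\nu\in\mathcal P$ satisfies

$$\int(x^2+x^4)\,d\nu^u\le K\rho^2.\tag{3.3}$$

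*The atoms of $\mu_u$ are bounded.* Let $z$ be the largest absolute value of an atom, and $\pi$ the mass of that atom. Then $\int|x|\,d\mu_u=2\pi z$. Put $e_2(x)=e^x-1-x$. Since $e_2(x)\le e_2(|x|)$, and $e_2(x)/x$ increases for $x>0$,

$$\rho^2/K\le e^{\Lambda(u)}-1=\int e_2(ux)\,d\mu_u\le2\pi\,e_2(2z).$$

On the other hand, $\pi(\cosh3z-1)\le K\rho^2$, because $\mu_u\in\mathcal P$. Thus $z\le K$. It follows that $\psi_{\mu_u}''\asymp\int e_2(ux)\,d\mu_u\asymp\rho^2$ on $J$, and that $|\psi_{\mu_u}'''|\le K\rho^2$ there.

*The $\gamma_j$ are bounded.* Write the interpolation conditions with divided differences. The resulting linear system depends continuously on $(x_1,x_2,u)$. By the count of zeros in Lemma 3.2, it is nonsingular, even when $x_1=x_2$. Its solution is therefore bounded on compact sets.

Now (3.1)–(3.3) give condition b) of Lemma 3.1 with $\Gamma=K$. It remains to see that $v$ is $Km$-Lipschitz. For $u,u'\in J$, the law $\mu_{u'}$ has deficit at most $Km(u-u')^2$ at $u$. When $|u-u'|$ is small, b) gives

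$$v(u)\le\psi_{\mu_{u'}}''(u)+Km|u-u'|\le v(u')+Km|u-u'|.\qquad\square$$

**LEMMA 3.5.** – *The classes of Theorem 1.1 satisfy (C1)–(C3) with a universal constant. The transform of $\mu_u$ at $u$ gives mass at least $1/2$ to its upper atom.*

*Proof.* – Here $\Lambda(u)=\lambda^2u^2/2$, where $\lambda=s\sigma_i$. Let $y$ correspond to $u\lambda$ in (1.3). The solution in Lemma 3.3 is $q=1-p=1/(1+e^{-y})\ge1/2$, with $\ell=2y$. So

$$v(u)=\frac{y^2}{u^2\cosh^2(y/2)},\qquad v(1)=2\alpha(\lambda)\lambda^2=w.$$

For $\lambda\le1$, Lemma 3.4 applies with a universal $A$.

Let $\lambda>1$, so that $m=1$. For $u\in J$ we have $\lambda^2/8\le y\le K\lambda^2$ and $|dy/du|\le K\lambda^2$. Thus condition a) of Lemma 3.1 holds with $\Gamma=K\lambda^3$.

In the variable $z=ux-\Lambda(u)$, the atoms are $\pm y$. Put $S=\sinh y$ and $S'=\cosh y$, and let

$$a_1=\frac{2y(SS'-y)}{S^2-y^2},\qquad a_2=\frac{2y^3S}{S^2-y^2},\qquad a_3=\frac{2y(yS'-S)}{S^2-y^2}.$$

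Substitution shows that $z^2-a_1z-(a_2+a_3z)e^{-z}$ has equal values and zero derivative at $\pm y$. Consequently

$$\gamma_0e^{-\Lambda(u)}=\frac{a_2-a_3\Lambda(u)}{u^2},\qquad\gamma_3=\frac{a_1+2\Lambda(u)}u.$$

Both are at most $K\lambda^2$ in absolute value. For $\delta\le1$, (3.1) and (3.2) give $\psi_\nu''(u)\ge v(u)-K\lambda^3\sqrt\delta$.

Finally, $\int e^{h(x-\lambda^2u)}d\nu^u\le e^{\delta+\lambda^2h^2/2}$. Taking $h=\pm1/(4\lambda)$ bounds the fourth central moment by $K\lambda^4$. This proves b). □

**LEMMA 3.6.** – *The conclusions of Lemma 3.5 also hold for the classes of Theorem 1.2.*

*Proof.* – Put $f(p,\ell)=\log(1-p+pe^\ell)-p\ell$. For $\ell>0$, its maximum over $p\in[0,1]$ is attained at $p(\ell)=1/\ell-1/(e^\ell-1)$, and equals $\varphi(\ell)$. The transform at $\ell$ of the Bernoulli law of mean $p(\ell)$ has mean $q(\ell)\ge1/2$. Differentiation gives

$$\varphi'=q-p,\qquad\varphi''=q(1-q)+|\partial_p^2f|\,(dp/d\ell)^2>q(1-q).$$

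The inequality is strict because $dp/d\ell=(2\sinh(\ell/2))^{-2}-\ell^{-2}<0$.

Near $0$, $\varphi$ is analytic and equivalent to $\ell^2/8$. At infinity, $\varphi(\ell)-(\ell-1-\log\ell)$ and $1-q(\ell)$ decrease exponentially, together with their derivatives. Hence $\varphi'$ increases from $0$ to $1$, and

$$\ell^2\varphi''(\ell)\asymp\min(\ell^2,1),\qquad\ell^3|\varphi'''(\ell)|\le K\min(\ell^2,1).\tag{3.4}$$

Let $\lambda=sc_i$ and $\ell=u\lambda$. Every $\nu\in\mathcal P$ is the law of $\lambda(Z-\bar p)$, where $0\le Z\le1$ and $\bar p=EZ$. By convexity,

$$\psi_\nu(u)\le f(\bar p,\ell)\le\varphi(\ell).\tag{3.5}$$

Equality holds when $Z$ is a Bernoulli variable of mean $p(\ell)$, and this defines $\mu_u$. Thus $\Lambda(u)=\varphi(u\lambda)$ and $v(u)=\lambda^2q(\ell)(1-q(\ell))$. By (3.4), the bounds on $\Lambda$ hold and $b\asymp m\asymp\min(\lambda^2,1)$. Condition a) of Lemma 3.1 holds with $\Gamma=K(1+\lambda)^2$.

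To prove b), let $\delta\le m$. Write $\widetilde E$ for expectation under the transform at $u$, and $\bar q=\widetilde EZ$. Both gaps in (3.5) are at most $\delta$.

Since $\partial_p^2f\le-(1-e^{-\ell})^2$, the second gap gives $\lambda|\bar p-p(\ell)|\le K(1+\lambda)\sqrt\delta$. As $\psi_\nu'(u)=\lambda(\bar q-\bar p)$, (3.1) then gives

$$\lambda|\bar q-q(\ell)|\le K(1+\lambda)\sqrt\delta.$$

Since $e_2(x)\ge x^2/(2+|x|)$, the first gap gives

$$e^\delta-1\ge\widetilde E\big[(1-Z)e_2(-\ell Z)+Ze_2(\ell(1-Z))\big]\ge\frac{\ell^2}{2+\ell}\,\widetilde EZ(1-Z).$$

Combining these,

$$\psi_\nu''(u)=\lambda^2\big(\bar q(1-\bar q)-\widetilde EZ(1-Z)\big)\ge v(u)-K(1+\lambda)^2\sqrt{m\delta}.$$

The fourth central moment is at most $\lambda^4\le\Gamma^2m$. □

For the last steps of the martingale we need two lower bounds. Hölder's inequality gives, for a centered nonzero $\zeta$,

$$P(\zeta\ge0)\ge\frac{(E|\zeta|)^2}{4E\zeta^2}\ge\frac{(E\zeta^2)^2}{4E\zeta^4}.\tag{3.6}$$

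The second bound uses a device of Feige [F].

**LEMMA 3.7.** – *Let $\zeta$ be a finite sum of independent centered two-point variables, each of which is positive with probability at least $1/2$. Then $P(\zeta\ge0)\ge1/64$.*

*Proof.* – Write the terms as $d_i(\pi_i-\omega_i)$, where $\omega_i$ is Bernoulli of mean $\pi_i\le1/2$ and $d_1\ge d_2\ge\dots>0$. Let $j$ be the first index with $\sum_{i\le j}\pi_i\ge1/2$, or the last index if there is none. Then $\sum_{i\le j}\pi_i\le1$, so $\omega_1=\dots=\omega_j=0$ with probability at least $1/4$. If $j$ is the last index, we are done.

Otherwise, on this event the first $j$ terms add up to at least $d_j/2$. Let $\zeta'$ be the sum of the other terms. If $E\zeta'^2\le d_j^2$, Cantelli's inequality gives $P(\zeta'\ge-d_j/2)\ge1/5$. If not, then $E\zeta'^4\le4(E\zeta'^2)^2$, and (3.6) gives $P(\zeta'\ge0)\ge1/16$. □

## 4. PROOFS OF THE THEOREMS

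*Proof of Theorems 1.1, 1.2 and 1.4.* – By Lemmas 3.4–3.6, (C1)–(C3) hold. The constant is universal in the first two theorems, and depends on $A$ in the third. The assertions about $\Lambda_i$, $p_i$, $q_i$ and $\alpha_i$ were proved in Lemmas 3.3 and 3.6.

Let $N$ be the largest $k$ with $B_k\ge K_0$, and $N=0$ if there is none. Then $B_{N+1}<K_0$, so that

$$\sum_{i>N}m_i\le1+K_0,\qquad0\le G_n-G_N\le K.\tag{4.1}$$

The conditional form of (1.1) gives (2.3) with $\theta=1$. The upper bound follows from Proposition 2.2 and (4.1). When $B_0<K_0$, it follows from (1.1) and (4.1).

For the lower bound, fix $u\in J$ and take the $X_i$, $i>N$, independent with laws $\mu_{i,u}$. Let $Q$ be the product of their transforms at $u$, and $\zeta=\sum_{i>N}X_i-L_N'(u)$. Then

$$U_N(L_N'(u))\ge e^{L_N(u)-uL_N'(u)}\,E_Q\big(e^{-u\zeta}1_{\{\zeta\ge0\}}\big).\tag{4.2}$$

Under $Q$, $\zeta$ is centered, and $E_Q\zeta^2\le K$ by (4.1).

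We claim that $Q(\zeta\ge0)\ge1/K$. For Theorems 1.1 and 1.2, this is Lemma 3.7. For Theorem 1.4, the inequalities $\sigma\le t\le K\sigma^2$ give $B_0\ge1/K$, hence $B_N\ge1/K$. Lemma 3.4 then gives $E_Q\zeta^2\asymp B_N$ and $E_Q\zeta^4\le KB_N^2$, so (3.6) applies.

By Chebyshev's inequality, the expectation in (4.2) is now at least $1/K$. Thus (2.4) holds with $\theta=1/K$, and Proposition 2.3 gives the lower bound. When $B_0<K_0$, (4.2) with $u=1$ already gives it.

It remains to prove (1.6), for which we follow [T]. Let $\delta_i$ be the deficit at $1$ of the law of $X_i$, and $\Delta=\sum\delta_i$. With $Q$ the product of the transforms at $1$,

$$P(S_n\ge t)=e^{-I-\Delta}E_Q\big(e^{-(S_n-t)}1_{\{S_n\ge t\}}\big).$$

Since $w_i\asymp b_i$, (C3) with $R$ a large constant gives $\operatorname{Var}_QS_n\ge B_0/K_1-K_1\Delta$, for some $K_1=K_1(A)$. If $\Delta\ge B_0/2K_1^2$, the factor $e^{-\Delta}$ proves (1.6).

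Otherwise the variance is at least $B_0/2K_1$. By (3.3), the third absolute central moments add up to at most $KB_0$. By the Berry–Esseen theorem, $S_n$ falls in any interval of length one with $Q$-probability at most $\min(1,KB_0^{-1/2})$. Summing over such intervals gives (1.6). □

*Proof of Theorem 1.3.* – In the case of Theorem 1.2, put $\sigma_i=c_i/2$. In both cases, admissible sequences satisfy (1.4), and $\mathcal P_i$ contains the symmetric law on $\{\pm\sigma_i\}$.

Fix $\beta\ge K_0$, and let $N$ be the largest $k$ with $B_k\ge\beta$. By hypothesis, $\max_{i>N}b_i\to0$ and $B_N\to\beta$. Therefore $\sum_{i>N}\sigma_i^2\to\beta$ and

$$G_n-G_N\to\tfrac12\log(1+\beta).\tag{4.3}$$

Also $L_N(u)\to\beta u^2/2$ and $L_N'(u)\to\beta u$, uniformly on $J$.

Let $\overline U_N\ge U_N$ be the function $T$ for the subgaussian classes with parameters $\sigma_{N+1},\dots,\sigma_n$. We claim that both functions converge uniformly to

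$$U(r)=\min\big(1,2\overline\Phi(r/\sqrt\beta)\big),$$

the tail of the maximum of a Brownian motion on $[0,\beta]$. By monotonicity, pointwise convergence suffices.

For the lower limit, stop the symmetric walk with steps $\pm\sigma_i$ when it reaches $r$, and use the invariance principle. For the upper limit, use the Skorokhod embedding for martingales ([H-H], Theorem A.1). It represents the martingale as a Brownian motion sampled at increasing times. The time increments have conditional means at most $\sigma_i^2$ and conditional second moments at most $K\sigma_i^4$. For each $\varepsilon>0$, their sum exceeds $\beta+\varepsilon$ with a probability that tends to $0$, uniformly over the martingales. This proves the claim.

For large $r$, the values $\overline U_N(r)$ are controlled by (1.1). Hence (2.3) holds with $\theta=\theta^++o(1)$, and (2.4) holds with $\theta=\theta^--o(1)$, where

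$$\theta^+=\sup_{r\in\mathbb R,\ u\in J}U(r)\,e^{ur-\beta u^2/2-\sqrt\beta(u-1)^2},\qquad\theta^-=\inf_{|u-1|\le\beta^{-1/4}}U(\beta u)\,e^{\beta u^2/2}.$$

As $\beta\to\infty$, the usual estimate of the normal tail gives $\theta^-\sim\sqrt{2/(\pi\beta)}$.

In $\theta^+$, the values $r\le\beta/4$ contribute at most $e^{-\beta/32}$. For $r=\beta z$ with $z>1/4$, the expression is at most

$$\sqrt{\frac2{\pi\beta}}\;\frac1z\,e^{-\beta(z-u)^2/2-\sqrt\beta(u-1)^2}\le\sqrt{\frac2{\pi\beta}}\;\frac1z\,e^{-\sqrt\beta(z-1)^2/2}.$$

So $\theta^+\le(1+o(1))\sqrt{2/(\pi\beta)}$ as $\beta\to\infty$.

By Propositions 2.2 and 2.3 and by (4.3), every limit point of $T(t)e^{I}/\Theta$ lies between

$$(1-K\beta^{-1/4})\,\theta^-\sqrt{1+\beta}\qquad\text{and}\qquad e^{\beta^{-1/10}}\theta^+\sqrt{1+\beta}.$$

Letting $\beta\to\infty$ finishes the proof. □

*Proof of Theorem 1.5.* – Here $B_0=t^2/V$ is deterministic, so $B_k=B_0-\sum_{i\le k}b_i$ is $\mathcal F_{k-1}$-measurable. Put $L_k(u)=B_ku^2/2$. For each $u$, the process $\exp(uS_k+L_k(u))$ is a supermartingale. If $B_0<K_0$, then $\Theta\ge1/K$ and the first assertion follows.

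Otherwise, let $N$ be the largest $k$ with $B_k\ge K_0$. It is a stopping time, since $\{N\ge k\}=\{B_k\ge K_0\}\in\mathcal F_{k-1}$. The supermartingales above give $P(S_n\ge t\mid\mathcal F_N)\le eW_N(t-S_N)$.

Lemma 2.1 involves only $L_k$ and $\mathcal P_k$, so it applies conditionally on $\mathcal F_{k-1}$. Thus $e^{G_k}W_k(t-S_k)$, stopped at $N$, is a supermartingale. Since (4.1) holds on every path,

$$E\big(e^{G_n}1_{\{S_n\ge t\}}\big)\le K\,E\big(e^{G_N}W_N(t-S_N)\big)\le Ke^{-I}.$$

For (1.7), stop the martingale when it reaches $t$. Append zero differences, with predictable parameters at most $c$, until $\sum\sigma_i^2=V$. As $\alpha$ decreases, every $\alpha_i$ is at least $\alpha(ct/V)$. Hence $\Theta\le(1+t^2/V)^{-\alpha(ct/V)}$, and (1.7) follows from the first assertion. □
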